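# Isoperimetry Is Worth $T^{3/4}$: Tight Regret Bounds for Log-Sobolev Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jorge, Dimitrakakis and Basu bound the Bayesian regret of posterior sampling (PSRL) by roughly $T/\sqrt\alpha$ when the posteriors satisfy a log-Sobolev inequality (LSI) with constant $\alpha$. We determine how far this bound can be improved for bandits with Gaussian rewards whose means are Lipschitz in a fixed number of parameters. The LSI constant depends on the data, so we assume that its inverse has $L^q$ norm at most $1/\alpha$ under every policy. For $q<1$, we construct a model on which every algorithm has regret $\widetilde\Omega((T^3/\alpha)^{1/4})$. For $q\ge1/3$, PSRL attains this rate up to a factor $T^{o(1)}$. For every $q>1$, its regret drops to $T^{1/2+o(1)}$, even when $\alpha=1/T$. Finally, the rate $T/\sqrt\alpha$ cannot be improved if the rewards are Bernoulli, or if $q<1$ and isoperimetry is assumed only along the run of PSRL.

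## 1. Introduction

Regret bounds for posterior sampling usually rest on structure in the reward model, such as linearity or bounded eluder dimension. Lipschitz dependence on a parameter in $[0,1]^D$ is much weaker. It allows the needle-in-a-haystack instances of Kleinberg et al. (2008), whose regret is of order $T^{(D+1)/(D+2)}$.

**Isoperimetry.** Jorge et al. (2024) proposed placing the structure on the posteriors instead. The LSI is a natural choice, since it also makes Langevin sampling efficient (Vempala & Wibisono, 2019). If the posterior in round $t$ has LSI constant $\alpha_t$, their Theorem 4 reads, for bandits,

$$\mathrm{BR}(T)=\widetilde O\Big(\sum_{t\le T}\alpha_t^{-1/2}\Big).\tag{1}$$

This gives $\sqrt T$ when $\alpha_t$ grows linearly, and it is vacuous when $\alpha_t$ is constant. They leave general conditions for linear growth as a conjecture. We therefore ask:

1. *What is the best regret that log-Sobolev posteriors guarantee, for a given growth of the constants?*
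2. *Does PSRL attain it?*

**Our contributions** are summarised in Table 1. We

1. Prove a lower bound of order $(T^3/\alpha)^{1/4}$ *for every algorithm*, on a model whose posteriors are isoperimetric under every policy (Theorem 1).
2. Identify two settings in which *the exponent in (1) cannot be improved* (Theorem 2).
3. Show that *PSRL matches the first lower bound* (Theorem 3). A constant $\alpha$ thus lowers the exponent from $(D+1)/(D+2)$ to exactly $3/4$.
4. Establish a *transition at the first moment* of the inverse LSI constant, above which the exponent is $1/2$ (Theorem 4).

*Table 1: Worst-case exponent of $T$ in the Bayesian regret, for $\alpha_t=t^\beta$, $\beta\in[0,1]$, and large fixed $D$. The condition $\mathrm{LSI}_q$ is given in Definition 1. The last four rows have matching upper and lower bounds.*

| Assumption on posteriors | Rewards | Exponent | Result |
|---|---|---|---|
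| LSI almost surely | any | at most $1-\beta/2$ | Jorge et al. |
| LSI almost surely, every policy | Bernoulli | $1-\beta/2$ as $D\to\infty$ | Theorem 2(b) |
| $\mathrm{LSI}_q$, $\frac12\le q<1$, PSRL only | Gaussian | $1-\beta/2$ as $D\to\infty$ | Theorem 2(a) |
| $\mathrm{LSI}_q$, $\frac13\le q<1$, every policy | Gaussian | $(3-\beta)/4$ | Theorems 1, 3 |
| $\mathrm{LSI}_q$, $q>1$, every policy | Gaussian | $1/2$ | Theorem 4 |

## 2. Problem Setup & Background

**Notations.** We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for every $q>0$, and $\rho(\varphi)=\int\varphi\,d\rho$. The constants $c,C$ may change from line to line.

**Problem Formulation.** Fix a horizon $T$. A *model* consists of:

- a finite set of arms, whose size never enters our bounds;
- a Borel set $\Theta\subset\mathbb R^D$ inside a ball of radius $T$, with a prior $\rho_1$;
- mean rewards $f_\theta(a)\in[0,1]$ that are $1$-Lipschitz in $\theta$;
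- a measurable choice $a_\theta\in\arg\max_a f_\theta(a)$.

Nature draws $\theta^*\sim\rho_1$. In round $t$, the policy picks an arm $a_t$ and observes $y_t\sim\mathcal N(f_{\theta^*}(a_t),1)$. Only Theorem 2(b) uses Bernoulli rewards instead. The Bayesian regret is

$$\mathrm{BR}(T)=\mathbb E\sum_{t\le T}\big(f_{\theta^*}(a_{\theta^*})-f_{\theta^*}(a_t)\big).$$

Let $\rho_t$ be the posterior before round $t$. PSRL, or Thompson sampling, draws $\theta\sim\rho_t$ and plays $a_\theta$ (Osband et al., 2013). A bandit is an episodic MDP of horizon one, so our lower bounds also hold for episodic RL.

**Background: LSI.** Let $C_{\rm LS}(\rho)\in[0,\infty]$ be the least number such that

$$\mathrm{Ent}_\rho(\varphi^2)\le2C_{\rm LS}(\rho)\,\rho(|\nabla\varphi|^2)$$

for all smooth $\varphi$. This is $1/\alpha$ in the convention of Jorge et al. For a posterior, it is a random variable.

**Definition 1.** A model satisfies $\mathrm{LSI}_q(\alpha_1,\dots,\alpha_T)$ *under a policy* if, when that policy is run for $2T$ rounds,

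$$\Big\|\max_{t\le t'\le2T}C_{\rm LS}(\rho_{t'})\Big\|_q\le\frac1{\alpha_t}\qquad\text{for all }t\le T.$$

We write $\mathrm{LSI}_q(\alpha)$ when $\alpha_t=\alpha$ for all $t$.

We use four standard facts.

- **(F1)** $\mathrm{Var}_\rho(\varphi)\le C_{\rm LS}(\rho)\,\rho(|\nabla\varphi|^2)$ (Bakry et al., 2014, §5.1).
- **(F2)** $\mathrm{Ent}_\rho(\varphi^2)\le\mathrm{Ent}_\rho((\varphi-\rho(\varphi))^2)+2\mathrm{Var}_\rho(\varphi)$ (Rothaus's lemma, ibid.).
- **(F3)** A log-concave $\rho$ whose support has diameter $R$ has $C_{\rm LS}(\rho)\le CR^2$ (Bobkov, 1999).
- **(F4)** On a cube of any size in $\mathbb R^d$, $d\ge3$, every smooth mean-zero $\varphi$ satisfies the Sobolev–Poincaré inequality $\|\varphi\|_{L^{2d/(d-2)}}\le C_d\|\nabla\varphi\|_{L^2}$.

Let $\theta,\theta'$ be independent draws from $\rho_t$. By (F1), the conditional regret of PSRL in round $t$ is

$$\mathbb E[f_\theta(a_\theta)-f_{\theta'}(a_\theta)]\le\mathbb E|\theta-\theta'|\le\sqrt{2D\,C_{\rm LS}(\rho_t)}.$$

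For fixed $D$, the baseline (1) therefore holds under $\mathrm{LSI}_{1/2}$, whatever the reward distribution.

## 3. Lower Bounds for Log-Sobolev Posteriors

**Theorem 1.** *For every $q\in(0,1)$ there are $D$, $T_0$ and $c>0$ with the following property. For all $T\ge T_0$ and $\alpha\in[1/T,T]$, some model of dimension $D$ satisfies $\mathrm{LSI}_q(\alpha)$ under every policy, and every policy has*

$$\mathrm{BR}(T)\ge c\Big(\frac{T^3}{\alpha\log T}\Big)^{1/4}.$$

**The Comb.** Fix integers $d\ge3$ and $W\ge2$, and a scale $\varepsilon\in(0,1]$. Tile $Q=[0,2W]^d$ by $N=W^d$ cubes of side $2$, and let $Q_j$ be the unit cube at the centre of tile $j$. The *slab* is $Q\times[-1,0]$, and *tooth $j$* is $P_j=Q_j\times(0,1]$.

Let $\Theta\subset\mathbb R^{d+1}$ be the union of the slab and the teeth, scaled by $\varepsilon$, with the uniform prior. There are $N$ arms. For $\theta=\varepsilon\cdot(x,s)$, set

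$$f_\theta(j)=\varepsilon s\,\mathbf 1\{(x,s)\in P_j\}.$$

These means are $1$-Lipschitz, because distinct scaled teeth are at least $\varepsilon$ apart. Let $a_\theta$ be the index of the tile containing $x$, and let $J=a_{\theta^*}$.

In the coordinates $(x,s)$, the posterior is $\nu/Z$. The measure $\nu$ has density $1$ on the slab and density

$$w_j(s)=\exp\big(\varepsilon sS_j-n_j\varepsilon^2s^2/2\big)$$

on tooth $j$, where $n_j$ counts the pulls of arm $j$ and $S_j$ sums its rewards. We put $Z_j=\int_0^1w_j$, so that $Z=2^dN+\sum_jZ_j$.

**Lemma 1.** *Let the $w_j$ be any positive log-concave functions with $w_j(0)=1$, and let $J$ be any index. Put $Y=\sum_{j\ne J}(Z_j-2)_+$ and $L=\log\big(Z/\min\{1,Z_1,\dots,Z_N\}\big)$. The corresponding measure $\rho$ on $\Theta$ satisfies*

$$C_{\rm LS}(\rho)\le C_d\,\varepsilon^2\big(W^2+Y+N\mathbf 1\{Z_J>4\}\big)L.$$

This lemma explains the exponent. A policy can test about $T\varepsilon^2$ arms, and we take $N$ much larger than that. The policy then rarely finds $J$, and its regret is of order $\varepsilon T$. Isoperimetry is damaged mainly by *false alarms*, that is, wrong teeth that look good by chance. Their total weight $Y$ is typically at most of order $T\varepsilon^2$. Hence $C_{\rm LS}\lesssim T\varepsilon^4$, which permits $\varepsilon\approx(\alpha T)^{-1/4}$.

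With other parameters, the comb shows when (1) is the right answer.

**Theorem 2.** *For all $\gamma,q\in(0,1)$ there are $D$ and $T_0$ such that, for $T\ge T_0$ and $\alpha\in[1,T]$, some model of dimension $D$ has the following properties.*

*(a) With Gaussian rewards, it satisfies $\mathrm{LSI}_q(\alpha)$ under PSRL.*

*(b) With Bernoulli rewards, $\max_{t\le2T}C_{\rm LS}(\rho_t)\le1/\alpha$ almost surely under every policy.*

*In both cases, every policy has $\mathrm{BR}(T)\ge T^{1-\gamma}/\sqrt\alpha$.*

A Bernoulli reward can be realised as a random transition to a rewarding state. Part (b) thus shows that improving (1) for general MDPs requires an assumption on the observation noise. The proofs are in Appendix A.

## 4. Matching Upper Bounds for PSRL

Let $K=3D\log T$ and $\Psi=\exp\sqrt{K\log K}$. For fixed $D$, we have $\Psi=T^{o(1)}$. In this section, $T$ exceeds an absolute constant.

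**Theorem 3.** *If a model satisfies $\mathrm{LSI}_{1/3}(\alpha_1,\dots,\alpha_T)$ under every policy, then PSRL has*

$$\mathrm{BR}(T)\le\Psi^7\Big(\sqrt T+\Big(\sum_{t\le T}\alpha_t^{-1/3}\Big)^{3/4}\Big).$$

For constant $\alpha$, the second term is $(T^3/\alpha)^{1/4}$. The proof shows that the false alarms seen in the comb occur in every hard model. If PSRL has large regret in a round and learns little, another policy can take over and provoke one. That policy appears only in the analysis.

**A Transition at the First Moment.** Making two needles look good at once has probability about $e^{-h}$ and creates a bottleneck of order $e^{h}$. Moments below the first barely register this event, while moments above the first rule it out.

**Theorem 4.** *Let $q>1$. If a model satisfies $\mathrm{LSI}_q(1/T)$ under every policy, then PSRL has*

$$\mathrm{BR}(T)\le\sqrt T\,\exp\big(C_q\sqrt{D\log T}\big).$$

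The proofs are in Appendices B–D. Example 1 in Appendix A shows that $\sqrt T$ is unavoidable. The lower bounds in Table 1 follow by taking $\alpha=T^\beta$, which is at least $t^\beta$ for $t\le T$.

**Remark 1 (Almost sure LSI).** Discard the arms that equal $a_\theta$ with prior probability zero. With Gaussian rewards, the law of the history under any policy is then absolutely continuous with respect to its law under PSRL. An almost sure LSI along PSRL therefore holds under every policy. So for Gaussian bandits, Theorem 4 applies under the hypothesis of Jorge et al. whenever $\min_{t\le2T}\alpha_t\ge1/T$, with no growth of the constants.

## 5. Extended Related Works

The closest work is Jorge et al. (2024). Besides (1), their Lemma 1 states a $T^{3/4}$ bound in which the LSI concerns the *likelihood*, as a distribution over data. That is a different hypothesis, and we do not use it. We know of no earlier regret lower bound in terms of the isoperimetry of posteriors.

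Our upper bounds start from the information-ratio method of Russo & Van Roy (2016), combined with a cover of the parameter set as in Dong & Van Roy (2018) and Neu et al. (2022). Lemma 8 bounds a form of the disagreement coefficient of Foster et al. (2021a), which Foster et al. (2021b) used for decoupling. What is new is that we derive these bounds from isoperimetry. Recent analyses of Thompson sampling instead use linear or convex reward structure (Zhu et al., 2026; Li, 2026).

Hiding one good arm among many is a classical device (Auer et al., 2002; Kleinberg et al., 2008). Our addition is the control of the LSI constant under all adaptive policies. The relation between energy barriers and spectral gaps is also classical (Holley et al., 1989), and Lemma 7 adapts it to random posteriors. Zhou & Suzuki (2026) prove lower bounds under an LSI for the query cost of sampling, which is a separate question from regret.

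## 6. Discussion & Future Works

For Gaussian bandits of large fixed dimension that satisfy $\mathrm{LSI}_q(1)$ under every policy, the optimal regret exponent is $3/4$ for $1/3\le q<1$ and $1/2$ for $q>1$. PSRL attains both.

We do not determine the exponent at $q=1$ or for $q<1/3$, and we do not know whether the $T^{o(1)}$ factors are necessary. As usual for minimax bounds, the hard instances depend on $T$. Extending the upper bounds to MDPs with Gaussian transitions remains open.

## Appendix A. Proofs of the Lower Bounds

In this appendix, constants may depend on $d$ and $q$. Here and in Appendix C we use the nonnegative convex function $\chi(z)=z-1-\log z$. Since $\log z\le z/2$,

$$z\le2+2\chi(z),\qquad\text{and hence}\qquad z\le4\chi(z)\ \text{ for }z\ge4.\tag{2}$$

### A.1 Proof of Lemma 1

By scaling, we may take $\varepsilon=1$. Fix a smooth $\varphi$ and let $\mathcal E=\int|\nabla\varphi|^2d\nu$.

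*Step 1: The slab.* Let $\bar\varphi(x)=\int_{-1}^0\varphi(x,s)\,ds$, let $c_0$ be its mean over $Q$, and put $b_j=\int_{Q_j}(\bar\varphi-c_0)^2$. By (F1) and (F3),

$$\sum_jb_j\le\int_{\rm slab}(\varphi-c_0)^2\le CW^2\mathcal E.$$

Each $Q_j$ has unit volume, so Hölder's inequality and (F4) also give $b_j\le C\mathcal E$ for every $j$.

*Step 2: The teeth.* For $x\in Q_j$, let $e(x)$ be the integral of $(\partial_s\varphi)^2$ along $\{x\}\times[-1,1]$ against the density of $\nu$. By log-concavity, this density is at least $\min\{1,w_j(s)\}$ on $[-1,s]$. Cauchy–Schwarz gives

$$w_j(s)\big(\varphi(x,s)-\bar\varphi(x)\big)^2\le2\max\{1,w_j(s)\}\,e(x).$$

Put $\mathcal E_j=\int_{Q_j}e$, so that $\sum_j\mathcal E_j\le\mathcal E$. Integrating over the tooth yields

$$\int_{P_j}(\varphi-c_0)^2d\nu\le4(1+Z_j)(\mathcal E_j+b_j).$$

Since $1+Z_j\le3+(Z_j-2)_+$, Step 1 gives

$$\int_{P_J^c}(\varphi-c_0)^2d\nu\le C(W^2+Y)\mathcal E,\qquad\int_{P_J}(\varphi-c_0)^2d\nu\le C(1+Z_J)\mathcal E.\tag{3}$$

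*Step 3: The variance.* Let $A=W^2+Y+N\mathbf 1\{Z_J>4\}$. We claim that $Z\,\mathrm{Var}_\rho(\varphi)\le CA\mathcal E$. If $Z_J\le4$, this follows from (3).

Otherwise, let $c_1$ be the $\nu$-mean of $\varphi$ on $P_J$. Jensen's inequality and (3) give $(c_1-c_0)^2\le C\mathcal E$. Facts (F1) and (F3) give $\int_{P_J}(\varphi-c_1)^2d\nu\le C\mathcal E$. Since $\nu(P_J^c)\le CN+Y$, we obtain $\int(\varphi-c_1)^2d\nu\le CA\mathcal E$.

*Step 4: The entropy.* Let $\psi=\varphi-\rho(\varphi)$, and let $B$ range over the slab and the teeth. Put $I_B=\int_B\psi^2d\nu$ and $I=\sum_BI_B$. The chain rule for entropy and (F3) give

$$Z\,\mathrm{Ent}_\rho(\psi^2)=\sum_B\nu(B)\,\mathrm{Ent}_{\rho(\cdot|B)}(\psi^2)+\sum_BI_B\log\frac{I_BZ}{I\,\nu(B)}\le CW^2\mathcal E+LI.$$

By Step 3, $I\le CA\mathcal E$. Since $L\ge1$, (F2) completes the proof. ∎

### A.2 The comb under an arbitrary policy

Let $m=1+T\varepsilon^2$. Let $Y^*$ be the maximum of $Y$ up to time $2T$, and let $\mathcal B$ be the event that $Z_J>4$ at some such time.

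**Lemma 2.** *With Gaussian rewards, every policy satisfies*

$$\mathbb P(Y^*\ge u)\le m/u,\qquad\mathbb P(\mathcal B)\le2m/N,\qquad\mathbb P(a_t=J)\le3m/N\quad(t\le T).$$

*Proof.* Condition on $\theta^*$. An arm $j\ne J$ has mean zero, so $Z_j$ is a martingale of mean one and $\mathbb ES_j=0$. By Jensen's inequality, $-\log Z_j\le-\varepsilon S_j/2+n_j\varepsilon^2/6$. Thus $\sum_{j\ne J}\chi(Z_j)$ is a nonnegative submartingale whose final mean is at most $2T\varepsilon^2/6\le m/3$. Doob's inequality and (2) give the first bound.

Let $\mathbb E_0$ refer to the law under which all arms have mean zero. The same argument gives $\mathbb E_0\sum_j\chi(Z_j)\le m/3$, now with the sum over all arms. Given $J=j$, the history has density

$$\frac{2^d+Z_j}{2^d+1}\le\max\{1,Z_j\}$$

with respect to this law. When $Z_j$ first exceeds $4$, this density is at most $4\chi(Z_j)$. Optional stopping and averaging over $j$ give $\mathbb P(\mathcal B)\le4m/(3N)$. Finally,

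$$\mathbb P(a_t=J)\le\frac1N\,\mathbb E_0\sum_j\big(2+2\chi(Z_j)\big)\mathbf 1\{a_t=j\}\le\frac{3m}N.\qquad∎$$

**Lemma 3.** *For $q\in(0,1)$ there is $r\ge1$, depending only on $q$, such that if $W\le T$ and $N\ge m^r$, then every policy satisfies*

$$\Big\|\max_{t\le2T}C_{\rm LS}(\rho_t)\Big\|_q\le C\varepsilon^2(W^2+m)\log T.$$

*Proof.* Let $q'=(1+q)/2$. Choose $p\ge1$ with $1/q'+1/p\le1/q$, and let $r=2p+1$. Since $q'<1$ and $N\ge m$, Lemma 2 gives

$$\|W^2+Y^*+N\mathbf 1_{\mathcal B}\|_{q'}\le C(W^2+m).$$

Let $O=\sum_{t\le2T}|y_t|$. Then $w_j(s)\ge e^{-s(O+T)}$, so $Z_j\ge1/(2(O+T))$. Also $\log Z_J\le\varepsilon|S_J|$. Therefore

$$\max_tL\le\log\big(4(O+T)\big)+\log(CN+Y^*)+\mathbf 1_{\mathcal B}\,\varepsilon\max_t|S_J|.$$

The first two terms have $L^p$ norm at most $C\log T$. The sum $S_J$ consists of a drift of at most $2T\varepsilon$ and a martingale with sub-Gaussian increments, so $\|\varepsilon\max_t|S_J|\|_{2p}\le Cm$. By Cauchy–Schwarz, the last term has $L^p$ norm at most $Cm(m/N)^{1/(2p)}\le C$. Lemma 1 and Hölder's inequality finish the proof. ∎

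The best arm has expected mean $\varepsilon/(2(2^d+1))$, while $f_{\theta^*}(a_t)\le\varepsilon\mathbf 1\{a_t=J\}$. Hence

$$\max_{t\le T}\mathbb P(a_t=J)\le\frac1{4(2^d+1)}\quad\Longrightarrow\quad\mathrm{BR}(T)\ge\frac{\varepsilon T}{4(2^d+1)}.\tag{4}$$

### A.3 Proofs of Theorems 1 and 2

**Example 1.** Let $\theta$ be uniform on $[-b,b]$, where $b=c_1/\sqrt T$, and let two arms have means $\frac12\pm\theta$. For small $c_1$, (F3) gives $C_{\rm LS}\le1/T$ for every posterior. By Pinsker's inequality, the $T$-round histories under $\theta$ and $-\theta$ are within total variation $1/2$. Averaged over the sign, the wrong arm is thus played with probability at least $1/4$ in each round. Every policy has $\mathrm{BR}(T)\ge c_1\sqrt T/4$.

*Proof of Theorem 1.* Take $d\ge\max\{3,2r\}$, with $r$ from Lemma 3. Let $\varepsilon^4=c_2/(\alpha T\log T)$ for a small constant $c_2$. We need a model with regret at least $c\varepsilon T$. If $T\varepsilon^2<1$, Example 1 suffices.

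Otherwise $m\le2T\varepsilon^2$, and we use the comb with $W=\lceil8\sqrt m\rceil$. For large $T$, we have $W\le T$ and $\Theta$ lies in a ball of radius $T$. Moreover,

$$N\ge8^dm^{d/2}\ge\max\{m^r,\,12(2^d+1)m\}.$$

Lemma 3 bounds the required norm by $CT\varepsilon^4\log T\le1/\alpha$. Lemma 2 and (4) give the regret bound. ∎

*Proof of Theorem 2.* Use the comb with $W=\lceil T^{\gamma/3}\rceil$ and $\varepsilon=T^{-\gamma/2}\alpha^{-1/2}$. Then $\alpha\varepsilon^2W^2\log T\to0$ and $m\le2T$. By choosing $d$ large, we can make $N$ exceed any fixed power of $T$.

*(a)* Lemma 2 and (4) give the regret bound. Let $F$ be the event that, within $2T$ rounds, PSRL repeats an arm or observes $|y_t|>1/(2\varepsilon)$. Until $F$ occurs, every $Z_j$ lies in $[e^{-1},2]$, so each arm is selected with probability at most $2/N$. Thus

$$\mathbb P(F)\le8T^2/N+4Te^{-cT^\gamma}.$$

Outside $F$, Lemma 1 gives $C_{\rm LS}\le C\varepsilon^2W^2\log T$. Apply Lemma 3 with some $\tilde q\in(q,1)$. Hölder's inequality gives

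$$\big\|\mathbf 1_F\max_tC_{\rm LS}(\rho_t)\big\|_q\le\mathbb P(F)^{1/q-1/\tilde q}\,C\varepsilon^2(W^2+2T)\log T.$$

For large $d$ and $T$, the first factor is at most $1/T$. This proves $\mathrm{LSI}_q(\alpha)$.

*(b)* While all rewards are zero, $w_j(s)=(1-\varepsilon s)^{n_j}$ and $Z_j\in[1/(2T+1),1]$. Lemma 1 then gives $C_{\rm LS}\le C\varepsilon^2W^2\log T$. After a nonzero reward, the posterior is log-concave on a single tooth, and (F3) applies.

All rewards are zero until $J$ is pulled. Given the policy's internal randomness, the all-zero run uses at most $T$ arms in $T$ rounds. Hence $\mathbb P(a_t=J)\le T/N$, and (4) applies. ∎

## Appendix B. Tools for the Upper Bounds

Let $\delta=1/T$. Partition $\Theta$ into at most $(1+4T^2)^D\le e^K$ Borel *cells* of diameter at most $\delta$.

For a probability measure $\rho$ on $\Theta$, let $\mu$ be the law of $a_\theta$ under $\rho$, and define

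$$\bar f(a)=\int f_\theta(a)\,d\rho,\qquad g_\theta(a)=f_\theta(a)-\bar f(a),\qquad v(a)=\int g_\theta(a)^2d\rho,$$

$$\mathrm{reg}(\rho)=\int g_\theta(a_\theta)\,d\rho,\qquad v=\frac1T+\int v(a)\,d\mu.$$

The regret of PSRL is $\sum_t\mathbb E\,\mathrm{reg}(\rho_t)$. We write $v_t$ for the value of $v$ at $\rho=\rho_t$.

**Lemma 4.** *Under PSRL, $\sum_{t\le T}\mathbb Ev_t\le3K$.*

*Proof.* Given the past and $a_t=a$, the reward is sub-Gaussian with variance proxy $5/4$. By the transportation inequality, $g_\theta(a)^2$ is at most $5/2$ times the KL divergence of $\mathcal N(f_\theta(a),1)$ from this predictive law. The chain rule then gives

$$\sum_t\mathbb Ev_t\le1+\tfrac52I(\theta^*;\text{history}).$$

Conditioning on the cell of $\theta^*$ bounds this mutual information by $K+T\delta^2/2$. ∎

**Lemma 5 (Bottlenecks).** *Let $\nu$ be a finite measure on $\Theta$, and let $g$ be $1$-Lipschitz. For $w>0$, put*

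$$Z_-=\nu(g\le s),\qquad Z_\circ=\nu(s<g<s+w),\qquad Z_+=\nu(g\ge s+w).$$

*If $Z_-$ and $Z_+$ are positive and both at least $RZ_\circ$, with $R\ge1$, then the normalisation of $\nu$ has $C_{\rm LS}\ge w^2R/27$.*

*Proof.* Extend $g$ to a $1$-Lipschitz function on $\mathbb R^D$. Compose it with a ramp that rises from $0$ to $1$ on the middle third of $[s,s+w]$, and mollify at a scale below $w/3$. The resulting $\varphi\in[0,1]$ equals $0$ on $\{g\le s\}$ and $1$ on $\{g\ge s+w\}$. Its gradient vanishes on both sets and has norm at most $3/w$. By (F1),

$$C_{\rm LS}\ge\frac{w^2Z_-Z_+}{9\,\nu(\Theta)\,Z_\circ}.$$

Finally, $\nu(\Theta)\le3\max\{Z_-,Z_+\}$. ∎

## Appendix C. Proof of Theorem 3

Since $T$ is large, so is $K$. Each fixed polynomial in $K$ that appears below is therefore at most $\Psi$.

**Lemma 6 (One false alarm).** *Let $\Psi^6\le R\le T$ and $z=\sqrt{2\log R}$. Let $g:\Theta\to[-1,1]$ be $1$-Lipschitz. Suppose that $\varepsilon>0$ and a probability measure $\rho'$ satisfy*

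$$\rho'(g^2)\le\varepsilon^2/R,\qquad\rho'(g\ge\varepsilon)\ge e^{-2K}.\tag{5}$$

*Then there is an integer $n\le\Psi^5/\varepsilon^2$ such that, for every $\zeta\in[z,z+1]$, the probability measure proportional to $e^{\zeta\sqrt n\,g-ng^2/2}\rho'$ has $C_{\rm LS}\ge\varepsilon^2R/\Psi^{10}$.*

*Proof. Step 1: Choosing a scale.* Let $k=\sqrt{K/\log K}\ge1$, so that $K^k=e^{K/k}=\Psi$. Let $G(u)=\rho'(g\ge u)$. By upper semicontinuity, some $u\in(0,1]$ maximises $u^kG(u)$ over $u>0$. Put $w=u/K$. Comparing $u$ with $\varepsilon$, with $w$ and with $(1+1/z)u$ gives

$$u\ge\varepsilon\Psi^{-2},\qquad G(w)\le\Psi G(u),\qquad\rho'\big(u\le g<(1+1/z)u\big)\ge\frac{G(u)}{z+1}.$$

Set $n=\lceil z^2/u^2\rceil$. Since $4\le z^2\le K$, we have $n\le\Psi^5/\varepsilon^2$. Also $\sqrt n\,u\in[z,z+1]$.

*Step 2: The bottleneck.* On $\{|g|\le2w\}$, the factor $e^{\zeta\sqrt ng-ng^2/2}$ lies in $[e^{-5},e^5]$. On $\{u\le g<(1+1/z)u\}$, we have $|\sqrt ng-\zeta|\le3$, so the factor is at least $e^{-5}R$. By Chebyshev's inequality,

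$$\rho'(|g|\ge w)\le K^2\Psi^4/R\le1/2.$$

For the interval $(w,2w)$, the masses in Lemma 5 therefore satisfy

$$\frac{Z_-}{Z_\circ}\ge\frac{e^{-10}R}{2K^2\Psi^4}\ge\frac R{\Psi^5},\qquad\frac{Z_+}{Z_\circ}\ge\frac{e^{-10}R}{(z+1)\Psi}\ge\frac R{\Psi^5}.$$

Hence $C_{\rm LS}\ge w^2R/(27\Psi^5)\ge\varepsilon^2R/\Psi^{10}$. ∎

**Proposition 1.** *Fix $\rho$ and $\varepsilon\in(0,1/2]$, and let $p=\rho\big(g_\theta(a_\theta)\ge2\varepsilon\big)$. Suppose that $p\varepsilon\ge\Psi^6\sqrt v$. Then there is a policy of at most $T$ rounds that, started from the prior $\rho$, produces with probability at least $1/2$ a posterior with*

$$C_{\rm LS}\ge\frac{(p\varepsilon)^4}{\Psi^{16}v}.$$

*Proof. Step 1: The policy.* Let $R=p^2\varepsilon^2/(\Psi^6v)$, which lies in $[\Psi^6,T]$, and let $M=\lfloor\Psi R/1000\rfloor$. Note that $p,\varepsilon\ge T^{-1/2}$. The quantities $\bar f$, $g$, $\mu$ and $v(a)$ always refer to the initial measure $\rho$.

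Call an arm $a$ *eligible* if $v(a)\le2v/p$ and the function $\theta\mapsto g_\theta(a)$ satisfies (5) under the current posterior. A *test* pulls the first eligible arm $n$ times, with $n$ from Lemma 6. The policy performs $M$ tests, and stops early if no arm is eligible. Its length is at most

$$M\Psi^5/\varepsilon^2\le p^2/(1000v)\le T.$$

*Step 2: A reference law.* Let $\mathbb P^\circ$ be the law of the run when rewards are drawn from $\mathcal N(\bar f(a),1)$. Let $\Lambda(\theta)$ be the running likelihood ratio of $\theta$ against $\mathbb P^\circ$. At the end of the run,

$$\mathbb E^\circ\rho(\chi(\Lambda))=\int\mathrm{KL}(\mathbb P^\circ\|\mathbb P_\theta)\,d\rho=\frac12\,\mathbb E^\circ\sum_tv(a_t)\le\frac p{1000}.\tag{6}$$

The process $\rho(\chi(\Lambda))$ is a nonnegative submartingale. The process $V=\iint g_\theta(a)^2\Lambda(\theta)\,d\rho\,d\mu$ is a nonnegative martingale that starts below $v$. With $\mathbb P^\circ$-probability at least $0.8$, we therefore have at all times

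$$\rho(\chi(\Lambda))\le p/100,\qquad V\le10v.\tag{7}$$

*Step 3: Under (7), some arm is eligible.* Since $\chi\ge0.19$ on $(0,1/2]$, we have $\rho(\Lambda<1/2)\le p/8$. Together with (2), this gives $1/3\le\rho(\Lambda)\le3$. From the set $\{g_\theta(a_\theta)\ge2\varepsilon\}$, remove the points with

- $\Lambda(\theta)<1/2$, which have mass at most $p/8$;
- $v(a_\theta)>2v/p$, which have mass at most $p/2$;
- $\int g_{\theta'}(a_\theta)^2\Lambda(\theta')\,d\rho(\theta')>80v/p$, which have mass at most $p/8$.

The last two bounds are Markov's inequality. The remaining set has $\rho$-mass at least $pe^{-K}/4$ in some cell. Pick a remaining point $\theta$ in that cell, and let $a=a_\theta$. Throughout the cell, $g(a)\ge2\varepsilon-\delta\ge\varepsilon$. The current posterior $\rho'\propto\Lambda\rho$ thus satisfies

$$\rho'(g(a)\ge\varepsilon)\ge pe^{-K}/24\ge e^{-2K},\qquad\rho'(g(a)^2)\le240v/p\le\varepsilon^2/R.$$

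So $a$ is eligible.

*Step 4: Some test raises a false alarm.* A test of $a$ multiplies the posterior by a factor proportional to $e^{\zeta\sqrt ng(a)-ng(a)^2/2}$, where $\zeta=n^{-1/2}\sum(y_t-\bar f(a))$ and the sum runs over the test. Under $\mathbb P^\circ$, successive values of $\zeta$ are independent standard normals. If the policy stops early, pad this sequence with fresh ones.

Each value lies in $[z,z+1/z]$ with probability at least $1/(8zR)$. Since $M/(8zR)\ge3$, one of them does so with probability at least $0.95$. By Step 3 and Lemma 6, with $\mathbb P^\circ$-probability at least $0.75$, some posterior has

$$C_{\rm LS}\ge\frac{\varepsilon^2R}{\Psi^{10}}\ge\frac{(p\varepsilon)^4}{\Psi^{16}v}.$$

By (6), convexity of KL and Pinsker's inequality, the law $\int\mathbb P_\theta\,d\rho$ is within total variation $0.03$ of $\mathbb P^\circ$. ∎

*Proof of Theorem 3.* Let $\Delta_t=\max_\varepsilon\varepsilon\,\rho_t\big(g_\theta(a_\theta)\ge2\varepsilon\big)$. Integrating the tail gives

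$$\mathrm{reg}(\rho_t)\le2/T+2\Delta_t\log T.$$

Put $X_t=\Delta_t^4/(\Psi^{16}v_t)$ if $\Delta_t\ge\Psi^6\sqrt{v_t}$, and $X_t=0$ otherwise. Consider the policy that runs PSRL for $t-1$ rounds and then, if $X_t>0$, follows Proposition 1. The hypothesis, applied to this policy, gives $\mathbb EX_t^{1/3}\le2\alpha_t^{-1/3}$.

In both cases $\Delta_t\le\Psi^6\sqrt{v_t}+\Psi^4(v_tX_t)^{1/4}$. Hölder's inequality and Lemma 4 give

$$\sum_t\mathbb E\Delta_t\le\Psi^6\sqrt{3KT}+\Psi^4(3K)^{1/4}\Big(2\sum_t\alpha_t^{-1/3}\Big)^{3/4}.$$

The remaining factors are absorbed by one more power of $\Psi$. ∎

## Appendix D. Proof of Theorem 4

We may assume $q\le2$. Constants here depend only on $q$. Fix $\lambda\in(1+1/q,\,2)$, which is possible exactly because $q>1$.

Call $\rho$ *regular* if, starting from the prior $\rho$, every fixed list of at most $T$ pulls yields a posterior with $\mathbb E\,C_{\rm LS}^q\le T^3$. A policy can run PSRL for $t-1$ rounds and then play the worst list. The hypothesis and Markov's inequality thus show that $\rho_t$ is regular with probability at least $1-1/T$.

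Fix a regular $\rho$, and let $U(\theta)=-\log\rho(\text{cell of }\theta)$.

**Lemma 7 (Low passes).** *There is a constant $C_0\ge1$ with the following property. Take arms $b_1,\dots,b_n$ with $n\le T$, real targets $\tau_1,\dots,\tau_n$, and*

$$E(\theta)=U(\theta)+\frac12\sum_i\big(g_\theta(b_i)-\tau_i\big)^2.$$

*Let $h\ge C_0K$. Suppose that $E(\theta),E(\theta')\le h$, and that $g_\theta(a)\ge\ell+2\delta$ and $g_{\theta'}(a)\le\ell-2\delta$ for some arm $a$ and level $\ell$. Then some $\theta''$ has $|g_{\theta''}(a)-\ell|<\delta$ and $E(\theta'')\le\lambda h$.*

*Proof. Step 1: A reference law.* Let $\mathbb P^\circ$ generate the rewards $\bar f(b_i)+\tau_i+\xi_i$, with $\xi\sim\mathcal N(0,I_n)$. Put $G_\vartheta=(g_\vartheta(b_i)-\tau_i)_i$ and

$$d\nu(\vartheta)=\exp\big(\langle\xi,G_\vartheta\rangle-|G_\vartheta|^2/2\big)\,d\rho(\vartheta).$$

The posterior is $\nu/\nu(\Theta)$, and $\nu(\Theta)$ is the density of the true law of the data with respect to $\mathbb P^\circ$. Regularity therefore says that $\mathbb E^\circ[\nu(\Theta)\,C_{\rm LS}^q]\le T^3$.

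*Step 2: Masses of cells.* Fix one representative in each cell. With probability at least $1/2$, we have $|\xi|\le2\sqrt T$, and $|\langle\xi,G_\vartheta\rangle|\le2\sqrt K|G_\vartheta|$ at all representatives. Within a cell, $G$ varies by at most $T^{-1/2}$. On this event,

$$|\langle\xi,G_\vartheta\rangle|\le2\sqrt K|G_\vartheta|+4\sqrt K\qquad\text{for all }\vartheta.$$

By Young's inequality, for every $\eta\in(0,1)$ and every $\vartheta$ with $U(\vartheta)<\infty$,

$$\big|\log\nu(\text{cell of }\vartheta)+E(\vartheta)\big|\le\eta E(\vartheta)+C_\eta K.$$

*Step 3: Contradiction.* Suppose that no $\theta''$ exists. Apply Lemma 5 to $g(a)$ and the interval $(\ell-\delta,\ell+\delta)$. The cells of $\theta$ and $\theta'$ lie on opposite sides of it. On the event of Step 2,

$$\nu(\Theta),\,Z_\pm\ge e^{-(1+\eta)h-C_\eta K},\qquad Z_\circ\le e^{-(1-\eta)\lambda h+(C_\eta+1)K}.$$

Since $q(\lambda-1)>1$, we can fix $\eta$ so small that

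$$c:=q\big((1-\eta)\lambda-1-\eta\big)-(1+\eta)>0.$$

For large $C_0$, Lemma 5 then gives $\mathbb E^\circ[\nu(\Theta)C_{\rm LS}^q]\ge e^{ch-CK}>T^3$, a contradiction. ∎

Let $n_0=\lfloor T/2\rfloor$. For a list of arms $a_1,\dots,a_{n_0}$, define

$$\mathrm{cost}(\theta)=U(\theta)+\frac12\sum_{i\le n_0}g_\theta(a_i)^2.$$

**Lemma 8 (Few needles).** *Let $h_0\ge C_0K$ and $\varepsilon\in(0,1]$. Let $\sigma$ be the number of indices $i$ for which some $\theta$ has $\mathrm{cost}(\theta)\le h_0$ and $g_\theta(a_i)\ge\varepsilon$. Then $\sigma\le e^{C\sqrt K}h_0/\varepsilon^2$.*

*Proof.* We use Lemma 7 to combine $k$ needles in a single parameter, and then count the possible combinations.

*Step 1: Parameters.* Since $\lambda<2$, we can fix $\gamma\in(0,1/4]$ with

$$\lambda(1+5\gamma)-(1-2\gamma)^2\le(1-\gamma)^2.\tag{8}$$

Set

$$k=\lceil\sqrt K\rceil,\qquad h_j=\gamma^{-j}h_0,\qquad\ell=\gamma^k\varepsilon,\qquad\kappa=32h_k/\ell^2.$$

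A point of cost at most $h_k$ has $|g_\theta(a_i)|>\ell/4$ for at most $\kappa$ indices. We will prove $\sigma\le\max\{8k,4e^{K/k}\}\,\kappa$, which implies the lemma.

Assume that $\sigma>8k\kappa$. Since $\sigma\le T/2$, it follows that $(k+1)\lceil\kappa\rceil\le T/2$ and $\ell\ge4\delta$.

For a tuple of indices $\mathbf b=(i_1,\dots,i_j)$ with $j\le k$, define

$$\mathrm{cost}_{\mathbf b}(\theta)=\mathrm{cost}(\theta)+\frac{\lceil\kappa\rceil}2\sum_{i\in\mathbf b}\big(g_\theta(a_i)-\ell\big)^2.$$

Let $S(\mathbf b)$ be the set of indices $i$ that have a *witness*, meaning a point $\theta$ with $\mathrm{cost}_{\mathbf b}(\theta)\le h_j$ and $g_\theta(a_i)\ge\gamma^j\varepsilon$. In particular, $|S(\emptyset)|=\sigma$.

*Step 2: Adding one needle.* Let $j<k$. Suppose that $i,i'\in S(\mathbf b)$ have witnesses $\theta,\theta'$ with

$$|g_\theta(a_{i'})|\le\ell/4,\qquad|g_{\theta'}(a_i)|\le\ell/4.\tag{9}$$

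We claim that $i'\in S(\mathbf b,i)$.

Let $u=g_\theta(a_i)$ and $u'=g_{\theta'}(a_{i'})$, both of which lie in $[\ell/\gamma,1]$. Put $B=h_{j+1}$, $n=\lceil2B/u^2\rceil$ and $n'=\lceil2B/u'^2\rceil$. Then $n,n'\le\lceil\kappa\rceil$, and both $nu^2/2$ and $n'u'^2/2$ lie in $[B,(1+\gamma)B]$. The function

$$E(\vartheta)=\mathrm{cost}_{\mathbf b}(\vartheta)+\frac n2\big(g_\vartheta(a_i)-u\big)^2+\frac{n'}2\big(g_\vartheta(a_{i'})-u'\big)^2$$

has the form required in Lemma 7, with at most $T$ pulls. By (9),

$$E(\theta),E(\theta')\le\gamma B+(1+\gamma)^3B\le(1+5\gamma)B.$$

Apply Lemma 7 to the arm $a_i$ and the level $\ell$. It gives $\theta''$ with $|g_{\theta''}(a_i)-\ell|<\delta$ and $E(\theta'')\le\lambda(1+5\gamma)B$. Since $g_{\theta''}(a_i)\le2\gamma u$, the middle term of $E(\theta'')$ is at least $(1-2\gamma)^2B$. By (8),

$$\mathrm{cost}_{\mathbf b}(\theta'')+\frac{n'}2\big(g_{\theta''}(a_{i'})-u'\big)^2\le(1-\gamma)^2B.$$

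It follows that $g_{\theta''}(a_{i'})\ge\gamma u'\ge\gamma^{j+1}\varepsilon$. It also follows that

$$\mathrm{cost}_{(\mathbf b,i)}(\theta'')\le(1-\gamma)^2B+T\delta^2\le B.$$

So $\theta''$ is the required witness.

*Step 3: Many tuples survive.* Fix a witness for each index of $S(\mathbf b)$. At most $2\kappa|S(\mathbf b)|$ ordered pairs violate (9). By Step 2, at least half of the indices $i\in S(\mathbf b)$ therefore satisfy $|S(\mathbf b,i)|\ge|S(\mathbf b)|-4\kappa$. Along $k$ such choices, the sets keep size at least $\sigma/2$. Hence at least $(\sigma/4)^k$ tuples of length $k$ have $S(\mathbf b)\ne\emptyset$.

*Step 4: Few tuples can survive.* Each such tuple has a point $\theta$ with $\mathrm{cost}_{\mathbf b}(\theta)\le h_k$. This forces $g_\theta(a_i)\ge3\ell/4$ for all $i\in\mathbf b$.

In every cell that contains a point of cost at most $h_k$, fix one such point $\theta^\circ$. If $\theta$ lies in that cell, then $g_{\theta^\circ}(a_i)>\ell/4$ for all $i\in\mathbf b$. Each cell thus accounts for at most $\kappa^k$ tuples. We conclude that $(\sigma/4)^k\le e^K\kappa^k$, as required. ∎

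*Proof of Theorem 4.* Draw $\theta_1,\dots,\theta_{n_0}$ independently from the regular measure $\rho$, and take the list $a_i=a_{\theta_i}$. Put

$$c_i=C_0K+\mathrm{cost}(\theta_i),\qquad\Sigma=\sum_ic_i,\qquad g_i=g_{\theta_i}(a_i).$$

We have $\mathbb EU(\theta_i)\le K$, and $\mathbb Eg_{\theta_i}(a_j)^2\le v$ for $i\ne j$. Since $v\ge1/T$, it follows that $\mathbb E\Sigma\le CKn_0^2v$.

We bound $\sum_ig_i$ by splitting the indices into three groups.

- Indices with $g_i<1/T$ contribute at most $1$.
- Indices with $c_i>T$ number at most $\min\{T,\Sigma/T\}\le\sqrt\Sigma$, and each contributes at most $1$.
- The other indices fall into $O(\log^2T)$ dyadic classes, defined by $c_i\in(h/2,h]$ and $g_i\in[\varepsilon,2\varepsilon)$. A class has size at most $2\Sigma/h$. By Lemma 8, its size is also at most $e^{C\sqrt K}h/\varepsilon^2$. Taking the geometric mean, it contributes at most $2(2e^{C\sqrt K}\Sigma)^{1/2}$.

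Since $\mathbb E\sum_ig_i=n_0\,\mathrm{reg}(\rho)$, we obtain $\mathrm{reg}(\rho)\le e^{C\sqrt K}\sqrt v$ for every regular $\rho$. Rounds with an irregular posterior contribute at most $1$ in total expectation. By Lemma 4 and Cauchy–Schwarz,

$$\mathrm{BR}(T)\le1+e^{C\sqrt K}\sqrt{3KT}\le\sqrt T\,\exp\big(C_q\sqrt{D\log T}\big).\qquad∎$$
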